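# Solvable Orderings of a General System of Generalized Equilibria

Claude

*Autonomous unpublished manuscript*

We ask how the solvability of a cyclic system of $M$ generalized equilibria depends on the order of its inequalities. We prove that every family of cyclic orders is exactly the family of solvable orders of some system. The system can be built from proximal mappings in $\mathbb R^2$, from projections onto closed convex sets in $\mathbb R^3$, or from projections onto closed affine subspaces of $\ell^2$. For $M\ge4$, none of these dimensions can be lowered. The same freedom holds for periodic schedules in which inequalities repeat, apart from the identifications forced by rotations, powers, and the idempotence of projections. In the first two settings we also determine which families of recurrent schedules can be the ones with bounded orbits. As applications, we show that for explicitly given proximal systems the existence of a solvable order is NP-hard to decide, and the solvability of all periodic schedules is undecidable.

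## 1. Introduction

Let $H$ be a real Hilbert space and $C$ a nonempty closed convex subset of $H$. We write $P_C$ for the metric projection, $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere, and $d(x,F)$ for the distance from $x$ to a set $F$. If $\varphi$ is proper, lower semicontinuous, and convex, then $\operatorname{prox}_\varphi x$ is the minimizer of $\varphi+\frac12\|\cdot-x\|^2$. In particular, $\operatorname{prox}_{\iota_C}=P_C$.

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$. A mapping $T$ is *averaged* if, for some $\kappa>0$ and all $x,y$ in its domain,

$$\kappa\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2-\|Tx-Ty\|^2. \tag{1}$$

Fix $M\ge2$. For $i=1,\dots,M$, let $G_i:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of Section 2, let $A_i:C\to H$ be $\alpha_i$-inverse strongly monotone, and let $0<\lambda_i<2\alpha_i$. Given a word $w=w_1\cdots w_n$ in the letters $1,\dots,M$, consider the problem of finding $x_1,\dots,x_n\in C$ such that, with $x_0=x_n$,

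$$G_{w_k}(x_k,y)+\langle A_{w_k}x_{k-1},y-x_k\rangle+\frac1{\lambda_{w_k}}\langle x_k-x_{k-1},y-x_k\rangle\ge0,\quad \forall y\in C,\ 1\le k\le n. \tag{2}$$

We call $w$ *solvable* if (2) has a solution, and we call a solution a *$w$-cycle*. For $w=12\cdots M$, this is the system introduced by Sunthrayuth and Kumam [1, problem (16)], which extends the two-inequality system of Ceng and Yao [2].

The $k$th inequality says that $x_k=T_{w_k}x_{k-1}$, where $T_i=S^{G_i}_{\lambda_i}(I-\lambda_iA_i)$ and $S^{G_i}_{\lambda_i}$ is the resolvent of $G_i$. So $w$ is solvable exactly when

$$K_w=T_{w_n}\cdots T_{w_1} \tag{3}$$

has a fixed point. Three special cases will be used.

1. *Proximal systems.* Here $A_i=0$, $\lambda_i=1$, and $G_i(x,y)=\varphi_i(y)-\varphi_i(x)$, with $\varphi_i:C\to\mathbb R$ continuous and convex. Then $T_i=\operatorname{prox}_{\varphi_i}$, where $\varphi_i=+\infty$ outside $C$.
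2. *Projection systems.* Here $C=H$, $G_i=0$, $\lambda_i=1$, and $A_i=I-P_{C_i}$, with $C_i$ nonempty, closed, and convex. Then $T_i=P_{C_i}$.
3. *Affine systems.* These are the projection systems in which each $C_i$ is a closed affine subspace.

The convergence theorem of [1] assumes, among other things, that $12\cdots M$ is solvable. Two inequalities have only one cyclic order, but $M$ inequalities have $(M-1)!$ of them. The passage from [2] to [1] therefore raises the following question.

> Which families of cyclic orders can be the solvable ones? Does solvability in some orders ever force solvability in another?

Several known results suggest that the order should matter little. Every order of a projection system is solvable if one of the sets is bounded [3]. Orbits of projections onto finitely many affine subspaces of a Euclidean space are bounded along every schedule [4]. Approximate fixed points exist in every order for projections [5], and for firmly nonexpansive mappings that each have approximate fixed points [6]. More generally, Bauschke and Moursi [7] proved that the closure of the range of $I-T_M\cdots T_1$ is independent of the order for averaged mappings on $H$.

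Exact solvability can nevertheless depend on the order. The closest earlier result known to us is an example of De Pierro [8], discussed in [9]. For

$$C_1=\mathbb R\times\{0\},\qquad C_2=\mathbb R\times\{1\},\qquad C_3=\{(s,y):s>0,\ sy\ge1\}, \tag{4}$$

the order $123$ is solvable and the order $213$ is not.

We show that all $2^{(M-1)!}$ families of cyclic orders occur, and we find the least dimension needed in each of the three special cases when $M\ge4$ (Corollary 13). The results extend to words with repeated letters (Corollary 9 and Theorem 10). For instance, with three affine subspaces of $\ell^2$, one may decide separately whether each of the words $12$, $123$, $132$, $1213$, $12123,\dots$ is solvable. For proximal and projection systems, we characterize the possible families of bounded recurrent schedules (Theorem 8).

The finite-dimensional construction uses the unattained asymptote of (4) together with the standard coding of a family of contractions by symbol sequences [10]. Convex hulls of points on a cylinder were used, for a different question about cycles, in [11]. Affine subspaces need another argument, in which the position of a cycle is made to count the occurrences of a chosen block of letters.

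## 2. Preliminaries

The conditions imposed on each bifunction $G$ are as follows:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $z\in H$ and $\lambda>0$ there is exactly one $x=S^G_\lambda z\in C$ with $G(x,y)+\lambda^{-1}\langle x-z,y-x\rangle\ge0$ for all $y\in C$. The mapping $S^G_\lambda$ is firmly nonexpansive [12].

Words and cycles are extended periodically to all integer indices. A *necklace* is the class, under rotation, of a word that is not a proper power. A *cyclic order* is a necklace containing each letter exactly once.

A *schedule* is a sequence $\omega=(\omega_k)_{k\ge1}$ of letters, and its *orbits* are the sequences $x_k=T_{\omega_k}x_{k-1}$. We call $\omega$ *bounded* if some orbit is bounded. By nonexpansiveness, all orbits are then bounded. We call $\omega$ *recurrent* if each of its initial blocks occurs in it infinitely often. The periodic schedule $w^\infty=www\cdots$ is recurrent.

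A *subshift* is a possibly empty set of schedules that is closed in the product topology and stable under deletion of the first letter. A sequence of letters is *reduced* if consecutive letters differ. A word or necklace is reduced if its periodic extension is reduced.

**Lemma 1.** *The following hold.*

(i) *The mappings $T_i$, $T_iP_C$, and $K_w$ are averaged.*

(ii) *A word $w$ is solvable if and only if $w^\infty$ is bounded.*

(iii) *In a finite-dimensional affine system, every word is solvable.*

*Proof.* These facts are standard. Firmly nonexpansive mappings and the mappings $I-\lambda_iA_i$ are averaged, and so are their compositions [13, Chapter 4]. This gives (i). A nonexpansive self-mapping of $C$ with a bounded orbit has a fixed point [14], which gives (ii).

For (iii), let $W$ be the intersection of the direction spaces of the sets $C_{w_k}$. Each step is orthogonal to $W$, so $K_w$ maps $W^\perp$ into itself. The linear part of $K_w$ preserves the norm only of vectors in $W$. By compactness, $K_w$ is a strict contraction of $W^\perp$. □

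Solvability is thus unchanged by rotating a word or taking a power, so it is a property of necklaces. In a projection system, immediate repetitions of a letter can be deleted, and one-letter words are solvable. For such systems only reduced necklaces need to be considered.

**Lemma 2.** *For every system, the set of bounded schedules is a countable union of subshifts.*

*Proof.* Fix $x_0\in C$ and put

$$X_j=\{\omega:\|T_{\omega_n}\cdots T_{\omega_m}x_0-x_0\|\le j\ \text{ whenever } 1\le m\le n\}.$$

Each $X_j$ is a subshift consisting of bounded schedules. Conversely, suppose that the orbit of $x_0$ along $\omega$ satisfies $\|x_k-x_0\|\le r$ for all $k$. Then $\|T_{\omega_n}\cdots T_{\omega_m}x_0-x_n\|\le\|x_0-x_{m-1}\|\le r$. Hence $\omega\in X_j$ for $j\ge2r$. □

Let $E$ be a Euclidean space. Let $q$ on $E$ and $\varphi$ on $E\times\mathbb R$ be proper, lower semicontinuous, and convex. We call $\varphi$ a *lift* of $q$ if

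- $\varphi(y,t)$ is nonincreasing in $t$, and $\varphi(y,t)\ge q(y)$ for all $(y,t)$;
- every affine function $\ell$ on $E$ with $\ell(y)\le\varphi(y,t)$ for all $(y,t)$ satisfies $\ell\le q$.

These conditions hold if $\varphi(y,t)$ decreases to $q(y)$ as $t\to\infty$. They also hold for $\varphi=\iota_B$ and $q=\iota_D$, when $B$ is stable under increasing $t$ and $D$ is the closure of the image of $B$ in $E$.

**Lemma 3.** *Let $\varphi$ be a lift of $q$, and put $z=\operatorname{prox}_qy$ and $(y',t')=\operatorname{prox}_\varphi(y,t)$. Then $t'\ge t$. Equality holds if and only if $\varphi(z,t)=q(z)$, and in that case $y'=z$.*

*Consequently, if $\varphi_i$ is a lift of $q_i$ for each $i$, then $w$ is solvable for the mappings $\operatorname{prox}_{\varphi_i}$ if and only if there are a $w$-cycle $(y_k)$ of the mappings $\operatorname{prox}_{q_i}$ and a number $t$ such that*

$$\varphi_{w_k}(y_k,t)=q_{w_k}(y_k),\quad\forall k. \tag{5}$$

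*Proof.* The point $(y',t')$ is characterized by

$$\varphi(v,s)\ge\varphi(y',t')+\langle y-y',v-y'\rangle+(t-t')(s-t'),\quad\forall (v,s). \tag{6}$$

Taking $(v,s)=(y',t'+1)$ gives $t'\ge t$.

If $t'=t$, the right side of (6) is an affine function of $v$ alone. Therefore

$$q(v)\ge\varphi(y',t)+\langle y-y',v-y'\rangle\ge q(y')+\langle y-y',v-y'\rangle,\quad\forall v.$$

It follows that $y'=z$, and the choice $v=z$ gives $\varphi(z,t)=q(z)$.

Conversely, if $\varphi(z,t)=q(z)$, then $\varphi(v,s)\ge q(v)\ge\varphi(z,t)+\langle y-z,v-z\rangle$. So $(z,t)$ satisfies (6).

The last assertion follows because the final coordinate of a cycle is periodic and nondecreasing, hence constant. □

In the next lemma, $\Omega^-$ denotes the compact space of admissible left-infinite sequences $\xi=(\dots,\xi_{-1},\xi_0)$. For a two-sided sequence $\omega$, we write $\omega_{\le k}=(\dots,\omega_{k-1},\omega_k)$.

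**Lemma 4.** *Consider either of the following cases.*

(i) *$E=\mathbb R$, all sequences are admissible, and $q_i(y)=\frac M2(y-i)^2$.*

(ii) *$E=\mathbb R^2$, the admissible sequences are the reduced ones, and $q_i=\iota_{D_i}$ for suitably chosen pairwise disjoint closed discs $D_i$.*

*Then there is a continuous injection $\pi:\Omega^-\to E$ such that, for every admissible two-sided $\omega$, the only bounded solution of*

$$y_k=\operatorname{prox}_{q_{\omega_k}}y_{k-1},\quad k\in\mathbb Z, \tag{7}$$

*is $y_k=\pi(\omega_{\le k})$. In case* (ii), *$\pi(\xi)\in\partial D_{\xi_0}$.*

*Proof.* In case (i), the proximal mappings are the contractions

$$f_i(y)=\frac{y+Mi}{M+1}. \tag{8}$$

They map $[1,M]$ onto pairwise disjoint subintervals of $[1,M]$. Hence $\pi(\xi)=M\sum_{n\ge0}\xi_{-n}(M+1)^{-n-1}$ has the stated properties.

In case (ii), choose distinct centers $c_1,\dots,c_M$ so that the directions $\nu_{ij}=(c_j-c_i)/\|c_j-c_i\|$ satisfy

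$$\nu_{ij}\ne\nu_{ij'}\quad(i,j,j'\text{ distinct}),\qquad\langle\nu_{jh}+\nu_{jh'},\nu_{ij}\rangle\ne0\quad(h,h',i\ne j). \tag{9}$$

Each of these finitely many conditions excludes the zero set of a real analytic function on the connected set of $M$-tuples of distinct points. None of the functions vanishes identically. For the first kind, place the points on a line with $c_i$ between $c_j$ and $c_{j'}$. For the second kind, place them on a line with $c_j$ at one end. So (9) can be arranged.

Let $D_i$ have center $c_i$ and radius $r$, where $3r\le\|c_i-c_j\|$ for $i\ne j$. For $y\in D_j$ and $i\ne j$,

$$P_{D_i}y=c_i+r\frac{y-c_i}{\|y-c_i\|}.$$

This mapping is $\frac12$-Lipschitzian on $D_j$, since $\|y-c_i\|\ge2r$. Thus the nested compact sets $P_{D_{\xi_0}}\cdots P_{D_{\xi_{-n+1}}}(D_{\xi_{-n}})$ have diameter at most $2^{1-n}r$. Their common point $\pi(\xi)$ depends continuously on $\xi$, lies on $\partial D_{\xi_0}$, and yields the only solution of (7).

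It remains to prove injectivity for small $r$. Suppose that $\pi(\xi)=\pi(\xi')$. The discs are disjoint, so $\xi_0=\xi'_0=:i$. Let $y,y'$ be the images under $\pi$ of $\xi,\xi'$ with the last letter removed. Then $y-c_i$ and $y'-c_i$ have the same unit direction $\nu$. This direction is within $O(r)$ of both $\nu_{i\xi_{-1}}$ and $\nu_{i\xi'_{-1}}$, uniformly in $\xi,\xi'$. By (9), $\xi_{-1}=\xi'_{-1}=:j$ when $r$ is small.

Write $y=c_j+rp$ and $y'=c_j+rp'$. The unit vectors $p,p'$ are within $O(r)$ of $\nu_{j\xi_{-2}},\nu_{j\xi'_{-2}}$, so $\langle p+p',\nu\rangle\ne0$ by (9). Also $p-p'=s\nu$ for some real $s$, whence

$$0=\langle p+p',p-p'\rangle=s\langle p+p',\nu\rangle.$$

Thus $y=y'$. Repeating the argument gives $\xi=\xi'$. □

**Lemma 5.** *Let $U_1,\dots,U_n$ be averaged self-mappings of $\mathbb R^d$, and suppose that $K=U_n\cdots U_1$ has no fixed point. Then there are a unit vector $e$, numbers $\theta_m>1$, and points $x^m$ such that*

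$$Kx^m=\theta_mx^m,\qquad\|x^m\|\to\infty,\qquad\frac{U_k\cdots U_1x^m}{\|x^m\|}\to e\quad(0\le k\le n). \tag{10}$$

*Proof.* Let $\theta_m=1+1/m$, and let $x^m$ be the fixed point of the contraction $\theta_m^{-1}K$. A bounded subsequence would produce a fixed point of $K$, so $\|x^m\|\to\infty$. Pass to a subsequence along which $x^m/\|x^m\|\to e$.

Add the inequalities (1) along the $n$ steps starting from $x^m$ and from $0$. The right sides sum to

$$\|x^m\|^2-\|Kx^m-K0\|^2\le2\|Kx^m\|\|K0\|\le4\|x^m\|\|K0\|.$$

Hence each of the $n$ steps starting from $x^m$ has length $O(\|x^m\|^{1/2})$, and (10) follows. □

The remaining two lemmas concern affine subspaces. A *configuration* consists of a Euclidean space $E$, subspaces $V_1,\dots,V_M$ with $V_i\cap V_j=\{0\}$ for $i\ne j$, and vectors $a_i,b_i\in V_i^\perp$. Put $\Pi_i=P_{V_i}$, so that $\|\Pi_i\Pi_j\|<1$ for $i\ne j$.

Let $w$ be a reduced word of length $n$, and let $c=(c_i)$ with $c_i\in V_i^\perp$. The recursion $y_k=\Pi_{w_k}y_{k-1}+c_{w_k}$ has exactly one $n$-periodic solution, namely

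$$y_k^c=\sum_{j\le k}\Pi_{w_k}\cdots\Pi_{w_{j+1}}c_{w_j}. \tag{11}$$

Define the linear functional

$$\beta_w(c)=\sum_{k=1}^n\langle y^c_{k-1}-y^c_k,\,b_{w_k}\rangle. \tag{12}$$

Since $y^b_{k-1}-y^b_k\in V_{w_k}^\perp$ and $y_k^b-b_{w_k}\in V_{w_k}$, periodicity gives

$$\beta_w(b)=\sum_{k=1}^n\langle y^b_{k-1}-y^b_k,y^b_k\rangle=-\frac12\sum_{k=1}^n\|y^b_{k-1}-y^b_k\|^2\le0. \tag{13}$$

**Lemma 6.** *Let $w,v^1,\dots,v^p$ represent distinct reduced necklaces. There is a configuration in which $\beta_v(b)<0$ for every reduced word $v$, and*

$$\beta_w(a)=-\beta_w(b),\qquad\beta_{v^1}(a)=\dots=\beta_{v^p}(a)=0. \tag{14}$$

*Proof.* Let $\mathcal R\subset\mathbb R^{p+1}$ be the set of vectors $(\beta_w(a),\beta_{v^1}(a),\dots,\beta_{v^p}(a))$ obtained from all configurations. Direct sums of configurations add these vectors, and scaling $a$ scales them. Hence $\mathcal R$ is a linear subspace, and in particular it is closed.

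Choose an initial block $u=u_0\cdots u_l$ of $w^\infty$, with $l\ge2$, that occurs in no $(v^s)^\infty$. Such a block exists. Otherwise $w^\infty$ would be a shift of some $(v^s)^\infty$, and the two necklaces would coincide.

For $0<\rho<\frac12$, take linearly independent unit vectors $e_0,\dots,e_l$ with

$$\langle e_m,e_{m+1}\rangle=\rho,\qquad\langle e_m,e_{m'}\rangle=0\quad(|m-m'|\ge2).$$

They exist because this Gram matrix is positive definite. Put

$$V_i=\operatorname{span}\{e_m:0<m<l,\ u_m=i\}.$$

Let $a_{u_0}=e_0$ and $b_{u_l}=e_l$, and let all other $a_i,b_i$ be zero. Consecutive letters of $u$ differ. Hence the listed vectors form an orthonormal basis of $V_i$, and $a_i,b_i\in V_i^\perp$. The spaces $V_i$ meet pairwise in $\{0\}$ by linear independence. So we have a configuration.

Let $v$ be a reduced word of length $n$. In (12) we have $\langle y^a_k,b_{v_k}\rangle=\langle a_{v_k},b_{v_k}\rangle=0$. Thus (11) gives

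$$\beta_v(a)=\sum_{k=1}^n\sum_{j<k}\langle\Pi_{v_{k-1}}\cdots\Pi_{v_{j+1}}a_{v_j},\,b_{v_k}\rangle. \tag{15}$$

Expand each projection in its orthonormal basis. The $(j,k)$ term becomes the sum of the products $\prod_{s=j+1}^k\langle e_{m_{s-1}},e_{m_s}\rangle$ over all sequences with

$$m_j=0,\qquad m_k=l,\qquad0<m_s<l\quad(j<s<k),\qquad u_{m_s}=v_s\quad(j\le s\le k).$$

Since $v$ is reduced, consecutive indices $m_s$ differ. A product is therefore nonzero only if every step is $\pm1$, and it then equals $\rho^{k-j}$. There are three cases.

- If $k-j<l$, the term is $0$.
- If $k-j=l$, the term is $\rho^l$ when $v_j\cdots v_k=u$, and $0$ otherwise.
- If $k-j>l$, the term lies between $0$ and $(2\rho)^{k-j}$.

As $\rho\to0$, it follows that $\rho^{-l}\beta_v(a)$ tends to the number of occurrences of $u$ per period of $v$. Hence $\mathcal R$ contains a vector $(N,0,\dots,0)$ with $N\ge1$.

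Take a configuration giving this vector. Form its direct sum with the configuration on $\mathbb R$ given by $V_i=\{0\}$, $a_i=0$, $b_i=i$. This changes no $\beta_v(a)$, and by (13) it makes every $\beta_v(b)$ negative. Rescaling $a$ now gives (14). □

**Lemma 7.** *Let $w,v^1,\dots,v^p$ be as in Lemma 6, and let $\eta>0$. There is a finite-dimensional affine system in which $d(0,C_i)\le\eta$ for all $i$, each $K_{v^s}$ has a fixed point of norm at most $\eta$, and every fixed point of $K_w$ has norm at least $\frac12$.*

*Proof.* Take the configuration of Lemma 6. For $\epsilon>0$, set

$$C_i^\epsilon=\{(y,\tau)\in E\times\mathbb R:\ y-\epsilon(a_i+\tau b_i)\in V_i\}. \tag{16}$$

This affine subspace contains $(\epsilon a_i,0)$. Its normal vectors are the pairs $(g,-\epsilon\langle g,b_i\rangle)$ with $g\in V_i^\perp$.

Let $v$ be a reduced word of length $n$. An $n$-periodic sequence $(\epsilon y_k,\tau_k)$ is a $v$-cycle if and only if, for $1\le k\le n$,

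$$y_k=\Pi_{v_k}y_{k-1}+a_{v_k}+\tau_kb_{v_k},\qquad\tau_k-\tau_{k-1}=\epsilon^2\langle y_{k-1}-y_k,b_{v_k}\rangle. \tag{17}$$

Replace the last scalar equation by the sum of all $n$ scalar equations divided by $\epsilon^2$, that is, by

$$\sum_{k=1}^n\langle y_{k-1}-y_k,b_{v_k}\rangle=0. \tag{18}$$

The result is an equivalent square linear system whose coefficients are continuous at $\epsilon=0$.

At $\epsilon=0$, it says that all $\tau_k$ equal one number $\tau$, that $y_k=y_k^a+\tau y_k^b$, and that $\beta_v(a)+\tau\beta_v(b)=0$. Since $\beta_v(b)\ne0$, there is exactly one solution. The system is therefore nonsingular for small $\epsilon$, and its solution is continuous at $\epsilon=0$. So $K_v$ has a unique fixed point for small $\epsilon>0$, and

$$(\epsilon y_0,\tau_0)\longrightarrow\Big(0,-\frac{\beta_v(a)}{\beta_v(b)}\Big)\quad\text{as }\epsilon\to0. \tag{19}$$

By (14), this limit is $(0,1)$ for $v=w$ and $(0,0)$ for $v=v^s$. Any sufficiently small $\epsilon$ gives the required system. □

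## 3. Main Results

We first show that, for recurrent schedules, Lemma 2 is the only restriction.

**Theorem 8.** *Let $X$ be a countable union of subshifts.*

(i) *There are convex functions $\varphi_1,\dots,\varphi_M:\mathbb R^2\to\mathbb R$ such that a recurrent schedule is bounded for the mappings $\operatorname{prox}_{\varphi_i}$ if and only if it belongs to $X$.*

(ii) *There are nonempty closed convex sets $C_1,\dots,C_M\subset\mathbb R^3$ such that a recurrent reduced schedule is bounded for the mappings $P_{C_i}$ if and only if it belongs to $X$.*

*Proof.* Write $X=\bigcup_{j\ge1}X_j$ with an increasing sequence of subshifts $X_j$. In each part, use the corresponding case of Lemma 4. Let $Y_j$ be the set of all $\xi\in\Omega^-$ each of whose finite blocks occurs in some member of $X_j$. The sets $Y_j$ are closed and increasing. Hence the sets $Z_j=\pi(Y_j)$ are compact and increasing.

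We shall construct lifts $\varphi_i$ of $q_i$ such that, for $y=\pi(\xi)$, $i=\xi_0$, and every integer $J\ge1$,

$$y\in Z_J\ \Longrightarrow\ \varphi_i(y,J)=q_i(y), \tag{20}$$

$$y\notin Z_J,\ t<J\ \Longrightarrow\ \varphi_i(y,t)>q_i(y). \tag{21}$$

First, we construct the lifts for (i). For $j,n\ge1$, let $F_{jn}=\{y\in\mathbb R:d(y,Z_j)\ge1/n\}$, with $F_{jn}=\mathbb R$ if $Z_j$ is empty. Put

$$\psi_{jn}(y,t)=\max\Big\{0,\ \frac1{n^2}\Big(1-\frac tj\Big)-d(y,F_{jn})^2\Big\},\qquad\varphi_i=q_i+\sum_{j,n\ge1}2^{-j-n}\psi_{jn}. \tag{22}$$

For every nonempty set $F$ in a Euclidean space, the function

$$\|y\|^2-d(y,F)^2=\sup_{z\in F}\big(2\langle y,z\rangle-\|z\|^2\big) \tag{23}$$

is convex. Hence $y^2+\psi_{jn}(y,t)$ is jointly convex. The weights in (22) sum to $1$, and $q_i(y)-y^2$ is convex because $M\ge2$. So $\varphi_i$ is convex.

We have $0\le\psi_{jn}\le1+|t|$, so $\varphi_i$ is finite. Each $\psi_{jn}$ is nonincreasing in $t$ and vanishes for $t\ge j$. Thus $\varphi_i(y,t)$ decreases to $q_i(y)$, and $\varphi_i$ is a lift of $q_i$.

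Let $y\in Z_J$ and $t=J$. The terms with $j\le J$ vanish because $t\ge j$. The terms with $j>J$ vanish because $y\in Z_j$, which gives $d(y,F_{jn})\ge1/n$. This proves (20). If $y\notin Z_J$, then $y\in F_{Jn}$ for some $n$, and $\psi_{Jn}(y,t)>0$ for $t<J$. This proves (21).

Next, we construct the lifts for (ii). Let $B_{ij}$ be the union of $Z_j\cap D_i$ and the closed disc with center $c_i$ and radius $(1-1/j)r$. These compact subsets of $D_i$ increase with $j$. Put

$$C_i=\overline{\operatorname{co}}\ \bigcup_{j\ge1}\big(B_{ij}\times[j,\infty)\big),\qquad\varphi_i=\iota_{C_i}. \tag{24}$$

The set $C_i$ is stable under increasing the last coordinate. Its image in $\mathbb R^2$ lies between the interior of $D_i$ and $D_i$. So $\varphi_i$ is a lift of $q_i$, and (20) is immediate.

For (21), let $y\in\partial D_i\setminus Z_J$. The affine function $h(z)=\langle y-c_i,y-z\rangle$ is nonnegative on $D_i$ and vanishes there only at $y$. Since $y\notin B_{iJ}$, the number $\eta=\min_{B_{iJ}}h$ is positive. The inequality

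$$s+\frac J\eta\,h(z)\ge J \tag{25}$$

holds for all $(z,s)\in B_{ij}\times[j,\infty)$. For $j\ge J$ this is because $s\ge J$, and for $j<J$ it is because $B_{ij}\subset B_{iJ}$. Hence (25) holds on $C_i$. At a point $(y,t)\in C_i$ it gives $t\ge J$, which proves (21).

Finally, we identify the bounded schedules in both cases. Let $\omega$ be admissible and recurrent. By recurrence and a diagonal argument, there are $n_m\to\infty$ and an admissible two-sided sequence $\omega^*$ such that

$$\omega_{k+n_m}\to\omega_k^*\quad(k\in\mathbb Z),\qquad\omega_k^*=\omega_k\quad(k\ge1). \tag{26}$$

Every finite block of $\omega^*$ occurs in $\omega$.

Suppose that $\omega\in X_J$. Then $y_k=\pi(\omega^*_{\le k})\in Z_J$ for all $k$. By (20) and Lemma 3, the sequence $(y_k,J)_{k\ge0}$ is an orbit along $\omega$, and it is bounded.

Conversely, suppose that an orbit $(y_k,t_k)$ along $\omega$ is bounded. By Lemma 3, $t_k$ increases to a finite limit $t_\infty$. Pass to a further subsequence so that $y_{k+n_m}\to y_k^*$ for every $k\in\mathbb Z$. The sequence $(y_k^*)$ is bounded, and continuity gives

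$$\operatorname{prox}_{\varphi_{\omega_k^*}}(y_{k-1}^*,t_\infty)=(y_k^*,t_\infty),\quad\forall k\in\mathbb Z.$$

By Lemmas 3 and 4,

$$y_k^*=\pi(\omega^*_{\le k}),\qquad\varphi_{\omega_k^*}(y_k^*,t_\infty)=q_{\omega_k^*}(y_k^*).$$

Choose a positive integer $J>t_\infty$. Then (21) gives $y_k^*\in Z_J$. Since $\pi$ is injective, $\omega^*_{\le k}\in Y_J$ for all $k$. Thus every initial block of $\omega$ occurs in a member of $X_J$. After a shift, it is an initial block of a member of $X_J$. As $X_J$ is closed, $\omega\in X_J$. □

**Corollary 9.** *Every set of necklaces is the set of solvable necklaces of a proximal system on $\mathbb R^2$. Every set of reduced necklaces is the set of solvable reduced necklaces of a projection system in $\mathbb R^3$.*

*Proof.* There are countably many necklaces, and the shifts of a periodic schedule form a finite subshift. Apply Theorem 8 to the union of the subshifts belonging to the prescribed necklaces, and use Lemma 1(ii). □

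The sets (24) rely on boundary points that are approached only at infinity. In infinite dimensions, the conclusion for necklaces survives even when all the sets are flat.

**Theorem 10.** *For every set $\mathcal L$ of reduced necklaces, there are closed affine subspaces $C_1,\dots,C_M$ of $\ell^2$ whose solvable reduced necklaces are exactly the members of $\mathcal L$.*

*Proof.* If $\mathcal L$ contains every reduced necklace, take $C_i=\ell^2$. Otherwise fix one representative of each reduced necklace. List those in $\mathcal L$ as $v^1,v^2,\dots$, a list that may be finite or empty. Let $w^1,w^2,\dots$ run through the remaining representatives, each appearing infinitely often.

For each $m$, apply Lemma 7 to $w^m$, to the words $v^s$ with $s\le m$, and to $\eta=2^{-m}$. This gives affine subspaces $C_i^m$ of a Euclidean space $E_m$. In the Hilbert sum $H=\bigoplus_mE_m\cong\ell^2$, put

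$$C_i=\{x\in H:x_m\in C_i^m\ \text{ for all }m\}. \tag{27}$$

These are closed affine subspaces, and they are nonempty because $d(0,C_i^m)\le2^{-m}$. Their projections act componentwise. So a word is solvable exactly when it has fixed points in all the components with square-summable norms.

The word $v^s$ has a fixed point of norm at most $2^{-m}$ in $E_m$ for every $m\ge s$. In the finitely many other components it has a fixed point by Lemma 1(iii). Hence it is solvable.

A representative outside $\mathcal L$ equals $w^m$ for infinitely many $m$. In each of those components, all its fixed points have norm at least $\frac12$. Hence it is not solvable. □

*Remark 11.* Theorem 10 does not extend to recurrent schedules. Suppose that $123$ is solvable for three closed affine subspaces, and translate so that $K=K_{123}$ fixes $0$. Let $W$ be the intersection of their direction spaces. Every orbit of $0$ lies in $W^\perp$, and $K^Nz\to0$ for $z\in W^\perp$ by Halperin's theorem [15].

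Put $u^0=12$ and $u^{m+1}=u^m(123)^{N_m}u^m$. Here $N_m\ge1$ is chosen so that $z_m=K_{u^m}0$ satisfies $\|K^{N_m}z_m\|\le2^{-m}$. Then $\|z_{m+1}-z_m\|\le2^{-m}$, so $(z_m)$ is bounded. Along the middle part of $u^{m+1}$, the orbit of $0$ stays within $\|z_m\|$ of the $123$-cycle through $0$. Along the last part, it stays within $2^{-m}$ of the orbit of $0$ along $u^m$.

The limit of the words $u^m$ is therefore a bounded recurrent reduced schedule containing $121$. So an affine system cannot have the three shifts of $(123)^\infty$ as its only bounded recurrent reduced schedules, although a projection system in $\mathbb R^3$ can.

In lower dimensions, solvability in one order does constrain the others.

**Theorem 12.** *The following hold.*

(i) *If $H=\mathbb R$, then for every system* (2), *the word $w=w_1\cdots w_n$ is solvable if and only if*

$$0\in\sum_{k=1}^n\operatorname{ran}(I-T_{w_k}P_C). \tag{28}$$

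*In particular, solvability does not depend on the order of the letters.*

(ii) *Suppose that $w$ is unsolvable for a projection system in $\mathbb R^2$. Then $w$ has distinct letters $j,i$ such that every word formed from letters of $w$ in which $i$ directly follows $j$, cyclically, is unsolvable. In particular, the number of unsolvable cyclic orders is either $0$ or at least $(M-2)!$.*

*Proof.* For (i), put $U_k=T_{w_k}P_C$ and $g_k=I-U_k$. The mappings $U_k$ have the same cycles as the $T_{w_k}$. Each $g_k$ is nondecreasing because $U_k$ is nonexpansive. Summing the steps of a cycle gives (28).

Conversely, suppose that $\sum_kg_k(z_k)=0$ but $w$ is unsolvable. Apply Lemma 5, and assume that $e=1$; the other case is symmetric. For large $m$, we have $x^m>0$ and $U_{k-1}\cdots U_1x^m\ge z_k$ for all $k$. Hence

$$(1-\theta_m)x^m=\sum_{k=1}^ng_k(U_{k-1}\cdots U_1x^m)\ge\sum_{k=1}^ng_k(z_k)=0,$$

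which is impossible.

For (ii), consider only the letters of $w$. By Lemma 5, each $C_i$ contains an unbounded sequence whose directions tend to one and the same unit vector $e$. Since $C_i$ is closed and convex, $C_i+[0,\infty)e\subset C_i$.

Choose orthogonal coordinates $(y,t)$ with $e=(0,1)$. Let $I_i$ be the image of $C_i$ on the $y$-axis. It is an interval, not necessarily closed. By Lemma 3, a word $v$ is solvable exactly when the projections onto the closures $\overline{I_i}$ have a $v$-cycle satisfying

$$y_k\in I_{v_k},\quad\forall k. \tag{29}$$

By (i), these one-dimensional projections have a $w$-cycle. It must violate (29). So it passes through an endpoint $\ell$ of some $I_i$ with $\ell\notin I_i$. After a reflection, we may assume that $\ell$ is the left endpoint.

We claim that $I_j\subset(-\infty,\ell]$ for some $j$. Otherwise every $I_j$ contains a point greater than $\ell$. Each projection then maps $\ell$ into $[\ell,\infty)$ and maps $(\ell,\infty)$ into itself. The cycle returns to $\ell$, so all its points equal $\ell$. Thus $\ell\in\overline{I_j}$ for all $j$, and $\ell+\eta\in\bigcap_jI_j$ for small $\eta>0$. The constant cycle at $\ell+\eta$ satisfies (29), contrary to the unsolvability of $w$. The claim follows, and clearly $j\ne i$.

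The projection onto $\overline{I_i}$ sends all of $\overline{I_j}$ to $\ell\notin I_i$. Hence (29) fails whenever $i$ directly follows $j$. Exactly $(M-2)!$ cyclic orders have this property. □

For $M\ge3$, the bound $(M-2)!$ is attained. Use the sets (4) and put $C_i=C_2$ for $i\ge4$. By (29), a cyclic order is then unsolvable exactly when $3$ directly follows $1$.

**Corollary 13.** *Let $M\ge4$. The least dimension of $H$ in which every family of cyclic orders is the family of solvable cyclic orders of some system is*

- *$2$ for general systems* (2), *and also for proximal systems;*
- *$3$ for projection systems;*
- *countably infinite for affine systems.*

*Proof.* Cyclic orders are reduced necklaces, so Corollary 9 and Theorem 10 give the upper bounds. For the lower bounds, ask that exactly one cyclic order be unsolvable. Theorem 12(i) excludes this in dimension $1$. Theorem 12(ii) excludes it for projections in dimension $2$, because $(M-2)!\ge2$. Lemma 1(iii) excludes it for affine systems in every finite dimension. □

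## 4. Some Applications

The data in Theorem 8 need not have a finite description. We now show that the dependence on the order is computationally hard even for short explicit formulas. In this section, $M$ is part of the input.

Let $E$ be a Euclidean space and $C=E\times[1,\infty)$. Let $q_i$ be quadratic polynomials on $E$ such that $q_i-\|\cdot\|^2$ is convex, and let $F_i\subset E$ be nonempty closed sets. Put

$$\varphi_i(y,t)=q_i(y)+\max\Big\{0,\ \frac1t-d(y,F_i)^2\Big\},\quad(y,t)\in C. \tag{30}$$

**Lemma 14.** *The functions* (30) *define a proximal system on $C$. For each word $w$, the mappings $\operatorname{prox}_{q_i}$ have a unique $w$-cycle $(y_k)$, and $w$ is solvable for* (30) *if and only if $y_k\notin F_{w_k}$ for all $k$.*

*Proof.* Each $\varphi_i$ is continuous on $C$. It is convex by (23) and the convexity of $1/t$. Extended by $+\infty$, it is a lift of $q_i$. The equality $\varphi_i(y,t)=q_i(y)$ holds for all large $t$ if $y\notin F_i$, and for no $t$ if $y\in F_i$. Since $q_i$ is strongly convex, $\operatorname{prox}_{q_i}$ is a strict contraction, so the cycle exists and is unique. Now apply Lemma 3. □

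**Theorem 15.** *Consider systems* (30) *with $E=\mathbb R$, with rational coefficients, and with each $F_i$ a finite union of closed intervals having rational endpoints. It is NP-hard to decide whether such a system has a solvable cyclic order.*

*Proof.* Let $\Gamma$ be a directed graph on $\{1,\dots,M\}$. Take $q_i(y)=\frac M2(y-i)^2$, whose proximal mappings are the $f_i$ of (8). Put

$$F_i=\{0\}\cup\bigcup_{j:\ (j,i)\text{ is not an edge of }\Gamma}f_if_j([1,M]).$$

These data can be written down in polynomial time.

The $w$-cycle of the $f_i$ lies in $[1,M]$, so $y_k\in f_{w_k}f_{w_{k-1}}([1,M])$. For fixed $i$, the intervals $f_if_j([1,M])$ are pairwise disjoint and do not contain $0$. Hence $y_k\notin F_{w_k}$ exactly when $(w_{k-1},w_k)$ is an edge.

By Lemma 14, the solvable cyclic orders are precisely the directed Hamiltonian cycles of $\Gamma$. Deciding whether such a cycle exists is NP-complete [16]. □

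**Theorem 16.** *Consider systems* (30) *with $E=\mathbb R^2$, with rational coefficients, and with each $F_i$ a point or segment having rational endpoints. No algorithm decides whether every word is solvable for such a system.*

*Proof.* We use Post's correspondence problem [17]. Given pairs $(u_i,v_i)$, $1\le i<M$, of nonempty words in the digits $1,2$, it is undecidable whether

$$u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r} \tag{31}$$

for some $r\ge1$ and some indices $i_1,\dots,i_r<M$.

Add the pair $u_M=v_M=3$. Write $|u|$ for the length of $u$ and $\bar u$ for the integer with decimal digits $u$. Define

$$q_i(y',y'')=\frac{10^{|u_i|}-1}2(y')^2-\bar u_iy'+\frac{10^{|v_i|}-1}2(y'')^2-\bar v_iy''.$$

Then $q_i-\|\cdot\|^2$ is convex, and

$$\operatorname{prox}_{q_i}(y',y'')=\big(10^{-|u_i|}(y'+\bar u_i),\ 10^{-|v_i|}(y''+\bar v_i)\big).$$

In decimal notation, the $w$-cycle is therefore

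$$y_k=\big(0.u_{w_k}u_{w_{k-1}}\cdots,\ \ 0.v_{w_k}v_{w_{k-1}}\cdots\big).$$

Put $F_M=\{(s,s):0\le s\le0.33\}$, and put $F_i=\{(-1,-1)\}$ for $i<M$. Decimal expansions with digits in $\{1,2,3\}$ are unique. By Lemma 14, $w$ is unsolvable exactly when, for some $k$, we have $w_k=M$, $w_{k-1}\ne M$, and the two expansions of $y_k$ agree.

In that case, let $j<k$ be the largest index with $w_j=M$. Comparing the digits between the first two $3$'s gives (31) for the nonempty sequence $w_{k-1},\dots,w_{j+1}$. Conversely, a solution of (31) makes the word $i_r\cdots i_1M$ unsolvable. So every word is solvable if and only if (31) has no solution. □
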